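\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\oh}{\mathcal{O}}
\newcommand{\you}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\non}{\mathrm{non}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}

\title{An elementary proof of Nayak's lower bounds for\\
quantum automata and random access codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ bits are stored in $m$ qubits so that any one bit can be
recovered with probability at least $p\ge 1/2$, possibly with the help of
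the bits that follow it. Nayak showed that $m\ge(1-H(p))n$. He also showed
that bounded-error one-way quantum finite automata for the language
$L_n=\{w0 : w\in\bits^*,\ |w|\le n\}$ need $2^{\Omega(n)}$ states, even if
they may make intermediate orthogonal measurements. His proofs rest on
Holevo's theorem. We obtain both bounds, with no loss in the constant
$1-H(p)$, by estimating the Frobenius norm of one matrix product in two ways.
The argument uses no quantum information theory. Its ingredients are the
triangle inequality, the weak law of large numbers and the size of a Hamming
ball.
\end{abstract}

\section{Introduction}

Random access codes were introduced by Ambainis, Nayak, Ta-Shma and
Vazirani~\cite{antv}, who proved a lower bound of $\Omega(n/\log n)$ on their
length and applied it to one-way quantum finite automata (QFA). Their method
is direct. One repeats the codeword $O(\log n)$ times, so that decoding a bit
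hardly disturbs the state, and then decodes all the bits in turn.
Nayak~\cite{nayak} reached the asymptotically optimal bound $(1-H(p))n$ by a
different route, tracking von Neumann entropy with the help of Holevo's
theorem~\cite{holevo}. His argument also covers serial codes, and automata
that make orthogonal measurements as they read.

The standard proof is still the entropic one, often phrased with conditional
entropy or mutual information as by Kerenidis and de Wolf~\cite{kdw};
see~\cite{hashemian} for a recent account. It is brief because the work is
done by Holevo's theorem or by strong subadditivity. Winter~\cite{winter}
gave an elementary proof of Holevo's theorem, but it passes through a strong
converse for quantum channels and Shannon's coding theorem. Other approaches
to the coding bound lose the constant. Ben-Aroya, Regev and de
Wolf~\cite{brw} obtain a linear bound from matrix hypercontractivity, which
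depends on the Ball--Carlen--Lieb inequality. Lin and de Wolf~\cite{ldw} use
the pretty good measurement to obtain $(1-H(2p(1-p)))n-\log(n+1)$.

In this paper we show that the direct method gives the exact bound after one
change. Instead of encoding the same string many times, we encode many
\emph{independent} strings, and we test their bits rather than decode them.
The $i$th test asks whether the decoders for the $i$th bit are right about as
often as promised. The true codewords pass almost surely, so the $n$ tests
can be made in succession. A state unrelated to the strings passes with
exponentially small probability. Comparing the two bounds the dimension from
below. Repetition enlarges the code without adding content, which is the
source of the logarithmic loss in~\cite{antv}. Independent strings enlarge
both in the same proportion, and nothing is lost. The resulting proof takes
about a page, and no entropy inequality or comparable theorem stands behind
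it.

The individual ideas are not new. The telescoping estimate in
Lemma~\ref{lem-key} is the hybrid argument used in~\cite{antv}. Comparing the
true state with the maximally mixed state under a sequence of tests is the
method of Aaronson~\cite{aaronson}, applied to adaptively chosen measurements
in~\cite[Section~4]{achkn}. Both of those arguments amplify by repetition and
lose a logarithmic factor. Passing to long independent blocks and measuring
them gently in succession is familiar from quantum Shannon theory, notably
from Winter's work~\cite{winter,winter-mac}. The reduction from automata to
serial codes is that of~\cite{antv}. Our contribution is the observation that
a Hamming distance test on independent copies lets these ideas give the sharp
bound directly. We are not aware of an earlier proof along these lines.

\section{Summary of results}

We give new proofs of the three lower bound theorems of~\cite{nayak}. (The
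fourth theorem there, on the probability of decoding an entire string, is a
separate result which we neither use nor reprove.) Logarithms are to base~$2$,
and $H(p)=-p\log p-(1-p)\log(1-p)$. Automata are defined in
Section~\ref{sec-qfa}.

\begin{theorem}\label{thm-qfa}
Let $L_n=\{w0 : w\in\bits^*,\ |w|\le n\}$.
\begin{enumerate}
\item Some deterministic automaton with $O(n)$ states recognizes $L_n$.
\item Some QFA recognizes $L_n$.
\item A QFA that recognizes $L_n$ with probability $p>1/2$ has at least
$2^{(1-H(p))n}/(n+2)$ states. For constant $p$ this is $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

An \emph{enhanced} QFA may make orthogonal measurements, as well as unitary
transformations, while it processes a symbol.

\begin{theorem}\label{thm-eqfa}
Theorem~\ref{thm-qfa} remains true with enhanced QFA in place of QFA.
\end{theorem}

An \emph{$(n,m,p)$-serial encoding} assigns an $m$-qubit mixed state $\rho_x$
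to each $x\in\bits^n$. For each $i$ there must be a measurement, depending
only on $i$ and the suffix $x_{>i}=x_{i+1}\cdots x_n$, whose outcome on
$\rho_x$ is $x_i$ with probability at least~$p$. If the measurement depends
on $i$ alone, we have a \emph{random access encoding}.

\begin{theorem}\label{thm-rac}
Let $1/2\le p\le 1$. Every $(n,m,p)$-serial encoding, and in particular every
$(n,m,p)$-random access encoding, satisfies $m\ge(1-H(p))n$.
\end{theorem}

All three bounds come from the argument of Sections~\ref{sec-key}
and~\ref{sec-codes}. Section~\ref{sec-alt} gives an independent and still
shorter proof for the special case of random access encodings.

\section{Preliminaries}

\subsection{Measurements and Hamming balls}

A measurement on $\C^d$, with or without ancillas, is described by positive
semidefinite operators $F_z$ that sum to the identity~$I$. On a unit vector
$\psi$ it gives outcome $z$ with probability $\langle\psi,F_z\psi\rangle$.
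Separate measurements on the factors of a tensor product are described by the
tensor products of their operators.

We write $A\le B$ if $B-A$ is positive semidefinite, and call $T$ a
\emph{test} if $0\le T\le I$. The eigenvalues of a test lie in $[0,1]$, so
$T^2\le T$ and $\norm{Tv}\le\norm{v}$ for all $v$, and $I-T$ is also a test.
The Frobenius norm is given by $\norm{M}_F^2=\Tr M^\dagger M$. It satisfies
$\norm{M\psi}\le\norm{M}_F$ for every unit vector~$\psi$.

\begin{fact}\label{fac-ball}
Let $1/2<s<1$ and $z\in\bits^N$. At most $2^{H(s)N}$ strings in $\bits^N$
agree with $z$ in $sN$ or more places.
\end{fact}

Indeed, keep each bit of $z$ independently with probability $s$ and flip it
otherwise. Each of the strings in question results with probability at least
$s^{sN}(1-s)^{(1-s)N}=2^{-H(s)N}$.

\subsection{One-way quantum finite automata}\label{sec-qfa}

We use the models of~\cite{kw,nayak}. An automaton has a finite set $Q$ of
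states, each of them accepting, rejecting or non-halting. Let $P_\acc$,
$P_\rej$ and $P_\non$ be the corresponding coordinate projections on $\C^Q$.
On input $w$, the automaton starts in a basis state $q_0$ and reads $\#w\$$,
where $\#$ and $\$$ are end-markers. To read a symbol $\sigma$, it applies an
operation $\you_\sigma$ and then makes the measurement
$\{P_\acc,P_\rej,P_\non\}$. According to the outcome it accepts, rejects, or
goes on to the next symbol.

In a QFA, $\you_\sigma$ is given by a unitary operator $U_\sigma$. In an
enhanced QFA it is a finite composition of unitary operations and orthogonal
measurements. An orthogonal measurement with projections $P_j$ acts on
density matrices by $\rho\mapsto\sum_jP_j\rho P_j$. The automaton
\emph{recognizes $L$ with probability $p$} if each word in $L$ is accepted,
and each other word rejected, with probability at least~$p$.

\section{The coding and automata lower bounds}

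\subsection{The common framework}\label{sec-key}

Consider a sequence of random tests. Suppose that some state, which may
depend on all of them, passes each one almost surely, while any state fixed
before a test is drawn passes it with probability only~$\beta$. The key lemma
says that the dimension is then at least of order $\beta^{-n}$.

\begin{lemma}\label{lem-key}
Let a unit vector $\Psi\in\C^D$ and tests $T_1,\dots,T_n$ on $\C^D$ be random
variables on a common finite probability space, and let $\beta\ge0$. Suppose
that for every~$i$,
\[
\text{\rm(a)}\quad \E\langle\Psi,T_i\Psi\rangle\ge 1-\frac1{4n^2},
\qquad\qquad
\text{\rm(b)}\quad \E[\,T_i\mid T_{i+1},\dots,T_n\,]=\beta I .
\]
Then $D\beta^n\ge 1/4$.
\end{lemma}

\begin{proof}
Let $M_i=T_iT_{i+1}\cdots T_n$ and $M_{n+1}=I$. By $T_i^2\le T_i$ and~(b),
\[
\E\norm{M_i}_F^2\;\le\;\E\Tr\bigl(M_{i+1}^\dagger T_iM_{i+1}\bigr)
\;=\;\beta\E\norm{M_{i+1}}_F^2 .
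\]
Since $\norm{I}_F^2=D$, we get $\E\norm{M_1}_F^2\le D\beta^n$.

On the other hand, $(I-T_i)^2\le I-T_i$ and~(a) give
$\E\norm{(I-T_i)\Psi}^2\le 1/(2n)^2$. Writing
$I-M_1=\sum_iT_1\cdots T_{i-1}(I-T_i)$, we find
\[
\E\norm{\Psi-M_1\Psi}\;\le\;\sum_{i=1}^n\E\norm{(I-T_i)\Psi}\;\le\;\frac12 .
\]
Hence $\E\norm{M_1}_F\ge\E\norm{M_1\Psi}\ge1/2$, and so
$\E\norm{M_1}_F^2\ge1/4$.
\end{proof}

\subsection{Random access and serial codes}\label{sec-codes}

The proof only needs the decoders to succeed on average, and it lets them
share randomness with the encoder. This freedom will take care of both mixed
states and intermediate measurements.

\begin{definition}\label{def-avg}
An \emph{average-case serial code} for $n$ bits, with dimension $d$ and
success $p$, consists of a random seed $r$ with finitely many values, unit
vectors $\psi_{x,r}\in\C^d$ for $x\in\bits^n$, and measurements $\oh_{i,y,r}$
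with outcomes in $\bits$. For each $i$, measuring $\psi_{x,r}$ with
$\oh_{i,x_{>i},r}$ must give $x_i$ with probability at least $p$, when $x$ is
uniformly random and independent of~$r$.
\end{definition}

\begin{theorem}\label{thm-avg}
Every such code with $p\ge1/2$ has $\log d\ge(1-H(p))n$.
\end{theorem}

\begin{proof}
The case $p=1/2$ is trivial, so fix $s$ with $1/2<s<p$. Take $N$ independent
samples $(x^1,r^1),\dots,(x^N,r^N)$ of $(x,r)$, and let
\[
\Psi=\psi_{x^1,r^1}\otimes\cdots\otimes\psi_{x^N,r^N},
\]
a unit vector in dimension $D=d^N$. View the strings $x^j$ as the rows of an
$N\times n$ array, with columns $c_1,\dots,c_n\in\bits^N$.

Applying $\oh_{i,x^j_{>i},r^j}$ to the $j$th factor, for every $j$, produces
a guess $z\in\bits^N$ for the column $c_i$. Let $\{F_{i,z}\}_z$ be the
operators of this measurement. They depend only on the seeds and on
$c_{i+1},\dots,c_n$. Define the test
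\[
T_i\;=\sum_{\substack{z\text{ agrees with }c_i\\
\text{in at least }sN\text{ places}}}F_{i,z}.
\]
We check the hypotheses of Lemma~\ref{lem-key}.

(a) The quantity $\E\langle\Psi,T_i\Psi\rangle$ is the probability of at
least $sN$ successes in $N$ independent, identically distributed trials, each
with success probability at least $p>s$. By the weak law of large numbers it
tends to~$1$. So (a) holds for all $i$ once $N$ is large.

(b) Condition on the seeds and on $c_{i+1},\dots,c_n$. This fixes
$T_{i+1},\dots,T_n$ and every $F_{i,z}$, and leaves $c_i$ uniformly random.
Each $z$ therefore appears in the sum with the same probability $\beta$,
which depends only on $s$ and~$N$. The conditional mean of $T_i$ is thus
$\beta\sum_zF_{i,z}=\beta I$, which gives~(b).

By Fact~\ref{fac-ball}, $\beta\le2^{-(1-H(s))N}$. The lemma now says that
$d^N2^{-(1-H(s))nN}\ge1/4$, that is,
\[
\log d\;\ge\;(1-H(s))n-\frac2N .
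\]
Let $N\to\infty$, and then let $s\to p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rac}]
Each $\rho_x$ is a mixture of finitely many unit vectors. Let the seed $r$
list one sample $\psi_{x,r}$ from each of these $2^n$ mixtures, and let the
decoders ignore $r$. Now apply Theorem~\ref{thm-avg} with $d=2^m$.
\end{proof}

\subsection{Quantum automata}\label{sec-automata}

We now prove Theorem~\ref{thm-qfa}, following the reduction in~\cite{antv}.
For part~1, it suffices to remember the last letter and to count the letters
up to $n+2$. For part~2, take the binary words of length at most $n+1$ as
non-halting states, with $q_0$ the empty word. Add as halting states all
further words obtained from these by appending one of $0$, $1$, $\$$. The
accepting ones are the words $w\$$ with $w\in L_n$. For
$\sigma\in\{0,1,\$\}$, the map $w\mapsto w\sigma$ is injective on the
non-halting states, so it extends to a permutation $U_\sigma$ of~$Q$. With
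$U_\#=I$, this QFA recognizes $L_n$ with certainty.

For part~3, take any QFA that recognizes $L_n$ with probability~$p$. We first
make its evolution unitary by setting aside the amplitude that would have
halted. Adjoin new basis states $(q,0),\dots,(q,n)$ for each halting state
$q$. The enlarged space has dimension $d\le(n+2)|Q|$. Let each $U_\sigma$ fix
the new states, and let $S_t$ be the permutation that exchanges $q$ with
$(q,t)$ for every halting~$q$. For a word $w$ of length $i\le n$, put
\[
\psi_w=(S_iU_{w_i})\cdots(S_1U_{w_1})(S_0U_\#)\,q_0 .
\]

The unnormalized states of the original automaton, just before its halting
checks, are $\phi_0=U_\#q_0$ and $\phi_t=U_{w_t}P_\non\phi_{t-1}$. By
induction on $i$, the vector $\psi_w$ consists of $P_\non\phi_i$ on the
original states, the halting part of $\phi_t$ on the states $(q,t)$ for each
$t\le i$, and zero elsewhere. Let $\oh$ be the measurement that applies
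$U_\$$, observes the basis state, and outputs $0$ if this is an accepting
state or a copy of one, and $1$ otherwise. On $\psi_w$ it outputs $0$ with
probability
\begin{equation}\label{eqn-acc}
\sum_{t=0}^{i}\norm{P_\acc\phi_t}^2+\norm{P_\acc U_\$P_\non\phi_i}^2 ,
\end{equation}
which is exactly the probability that the automaton accepts~$w$. For
$1\le i\le n$, the word $w$ lies in $L_n$ if and only if $w_i=0$. So $\oh$
outputs $w_i$ with probability at least~$p$.

Now encode $x\in\bits^n$ by $\psi_x$. Given $x_{>i}$, a decoder can undo the
unitaries $S_tU_{x_t}$ for $t=n,\dots,i+1$, which leaves
$\psi_{x_1\cdots x_i}$, and then apply~$\oh$. This is a serial code with
success $p$ and a constant seed. Theorem~\ref{thm-avg} gives
$(n+2)|Q|\ge2^{(1-H(p))n}$. \qed

\subsection{Robustness under intermediate measurements}

Only part~3 of Theorem~\ref{thm-eqfa} needs proof. We use the standard fact
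that an orthogonal measurement acts as a random unitary. If the
$\varepsilon_j$ are independent uniform signs, then
$R=\sum_j\varepsilon_jP_j$ is unitary and
$\E R\rho R^\dagger=\sum_jP_j\rho P_j$. Taking fresh signs for each
measurement in $\you_\sigma$, we obtain a random unitary $V_\sigma$, with
finitely many values, such that
$\you_\sigma(\rho)=\E V_\sigma\rho V_\sigma^\dagger$ for all~$\rho$.

Let the seed consist of independent samples of $V_\#$, of $V_\$$, and of one
copy $V_{t,b}$ of $V_b$ for each position $1\le t\le n$ and letter~$b$. Repeat
the construction of Section~\ref{sec-automata} with these in place of $U_\#$,
$U_\$$ and the operator $U_b$ at position~$t$. Since $V_{t,w_t}$ is
independent of $\phi_{t-1}$, the matrices $\tau_t=\E\phi_t\phi_t^\dagger$
satisfy
\[
\tau_0=\you_\#(q_0q_0^\dagger),\qquad
\tau_t=\you_{w_t}(P_\non\tau_{t-1}P_\non).
\]
They are therefore the unnormalized states of the enhanced automaton. As
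$V_\$$ is independent of $\phi_i$, the mean of~\eqref{eqn-acc} over the seed
is the probability that this automaton accepts~$w$. A decoder who knows the
seed and $x_{>i}$ can undo the later steps as before. We thus have an
average-case serial code with success $p$ and dimension at most $(n+2)|Q|$,
and Theorem~\ref{thm-avg} applies. \qed

\medskip
Only words of length at most $n$ entered the argument. An enhanced QFA
recognizing $\bits^*0$ with probability $p>1/2$ would therefore obey the same
bound for every $n$. This recovers the corollary in~\cite{nayak} that no such
automaton exists.

\section{An alternative for random access codes}\label{sec-alt}

When the measurements do not depend on the suffix, a single copy of the code
is enough. Assume $1/2\le p<1$; the case $p=1$ follows by continuity. Let
$\{F_{i,0},F_{i,1}\}$ be the $i$th measurement of an $(n,m,p)$-random access
encoding. Then $A_i=F_{i,0}-F_{i,1}$ is Hermitian with operator norm at
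most~$1$. For uniformly random $x$, put $\varepsilon_i=(-1)^{x_i}$ and
$K=\sum_i\varepsilon_iA_i$. Since $\Tr K\rho_x\ge(2p-1)n$, the matrix $K$
always has an eigenvalue of at least $(2p-1)n$. On the other hand,
\[
\E\Tr K^k=\sum_{i_1,\dots,i_k}
\E[\varepsilon_{i_1}\cdots\varepsilon_{i_k}]\,\Tr(A_{i_1}\cdots A_{i_k})
\;\le\;2^m\E\Bigl(\sum_i\varepsilon_i\Bigr)^k ,
\]
because each expectation in the sum is $0$ or $1$, and each trace has modulus
at most $2^m$. Multiplying by $t^k/k!$, where $t\ge0$, and summing over $k$
gives
\[
e^{t(2p-1)n}\;\le\;\E\Tr e^{tK}\;\le\;2^m(\cosh t)^n .
\]
Choose $t$ so that $e^{2t}=p/(1-p)$. Then
$e^{t(2p-1)}/\cosh t=2p^p(1-p)^{1-p}=2^{1-H(p)}$, and $m\ge(1-H(p))n$
follows.

The correspondence between these codes and norms of signed sums of matrices
is spelled out by Hopkins, Raghavendra and Shetty~\cite{hrs}. The estimate on
$\E\Tr e^{tK}$ is a matrix Chernoff bound, of the kind that Ahlswede and
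Winter~\cite{aw} derive from the Golden--Thompson inequality. Comparing trace
moments term by term, as we do instead, is a classical device in the study of
such sums; see~\cite{tj}. The comparison needs the $A_i$ to be independent of
the signs, which is why we treat serial codes and automata through
Lemma~\ref{lem-key}.

\end{document}
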